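# The Average-Case Complexity of Learning in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning description logic concepts is intractable in the worst case. Badea and Nienhuys-Cheng proposed studying it on average instead. We do so for a random knowledge base with $N$ individuals, about $\log^2N$ random atomic concepts and one Erdős–Rényi role of constant mean degree $\lambda$. The target is chosen efficiently once the knowledge base is drawn, and its size is its number of distinct subconcepts. The learner has time polynomial in $N$, and a number of labelled individuals polynomial in the target size and $\log N$. For $\lambda\le1$, every $\mathcal{ALER}$ concept can be learned to any fixed accuracy. For every $\lambda>1$, learning is hard on average *if and only if one-way functions exist*. This holds already for $\mathcal{EL}$ targets, and for arbitrary hypotheses. The main step is unconditional: on almost every such knowledge base with $\lambda>1$, conjunction and existential restriction suffice to evaluate small Boolean circuits on $N^{\Omega(1)}$ inputs simultaneously.

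## 1 Introduction

Many systems for learning in description logics (DLs) search a space of concepts with a refinement operator, guided by example coverage and hypothesis size [1, 22]. Their target languages are often restricted. For instance, Badea and Nienhuys-Cheng [1] exclude disjunction and work in $\mathcal{ALER}$.

Such restrictions do not make the worst case easy. Fitting a single concept $\exists R.(A_1\sqcap\dots\sqcap A_n)$ to examples is NP-hard [17, 21]. Neither $\mathcal{EL}$ nor its extension with value restrictions is efficiently and properly PAC learnable unless NP = RP [6, 11], and cryptographic assumptions rule out prediction [8]. Few examples suffice if a SAT solver is used to find a smallest fitting concept [7], so the obstacle is computational.

These lower bounds put a hard problem into specially constructed *data*. They leave open the average-case tractability that [1] proposed to investigate, and there are reasons for optimism. The NP-hard class above becomes learnable when role fillers are independent [3]. Formulas of fixed quantifier rank are learnable over structures of small degree [15]. On the other hand, relational learners fail experimentally on some random problems [5, 12], though this is attributed to the NP-hard coverage test for clauses. Closed-world coverage by DL concepts is testable in polynomial time.

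This paper settles the question for sparse Erdős–Rényi knowledge bases, with efficiently chosen targets and a number of examples polynomial in the target size and $\log N$. Up to mean degree 1, learning to fixed accuracy is tractable. Above it, average-case hardness is equivalent to the existence of one-way functions (Theorem 3). Nothing is planted in the data.

Lower bounds under the uniform distribution are known for circuits, monotone circuits and automata [20, 9, 10]. They use classes that can express the hard function directly. First order logic can encode complicated structures in sparse random graphs [24], using negation and variables. We have none of these resources, so we take disjunction from the data.

*Example 1.* Suppose that $v$ has exactly two $R$-fillers $u,u'$ in a concept $B$, and that $W(u')$ and $W'(u)$ are known to hold. Then $\exists R.(B\sqcap W\sqcap W')$ holds at $v$ iff $W(u)$ or $W'(u')$.

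Turning this observation into a computation meets two difficulties:

- $\mathcal{EL}$ cannot say "exactly two", and the side conditions on $W,W'$ are themselves disjunctive. We use concepts so rare that a third filler never occurs, and an encoding that reproduces its own side conditions.
- The two fillers must carry the same circuit input. Matching them squares the frequency of each input, so fluctuations double at every gate. We give individuals fresh tags and match only copies of one individual. Errors then add up instead of doubling, which permits circuits of polynomial depth.

The passages between pseudorandom functions, learning and one-way functions follow known ideas [25, 2, 19]. The simulation in Section 3 is the new ingredient.

## 2 The average-case learning problem

$\mathcal{EL}$ concepts are built from $\top$ and atomic concepts (*atoms*) by $\sqcap$ and $\exists R$. The language $\mathcal{ALER}$ adds $\bot$, negated atoms, $\forall R$ and role conjunction. We use a single role, so role conjunction plays no part. We write $\exists R^k$ for $k$ nested restrictions.

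The *size* of a concept is its number of distinct subconcepts. Up to a constant factor, this is the number of symbols needed when auxiliary acyclic definitions are allowed. Its *length* is the number of nodes in its syntax tree, with literals as leaves.

Throughout, $\lambda>0$ is a rational constant and $L=\lceil\log_2N\rceil$. Constants may depend on $\lambda$, and $\tilde O$ hides powers of $L$. *Efficient* means randomized and polynomial-time in $N$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$.

**Definition 1.** The *random knowledge base* $\mathcal K$ has $N$ individuals, $L^2$ atoms and one role $R$. Each $A(v)$ holds with probability $1/2$, and each $R(v,u)$ with $v\ne u$ holds with probability $\lambda/N$, all independently. We write $C^{\mathcal K}$ for the extension of $C$ in this interpretation.

Thus roles are closed when coverage is tested, as in [1], and each atom is asserted or denied of each individual. For $\mathcal{EL}$, open-world coverage gives the same answers.

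**Definition 2.** A *generator with size bound* $s=s(N)\le N$ is an efficient algorithm that maps $\mathcal K$ to a target concept $C$ of size at most $s$. We assume that $s$ is computable in time polynomial in $N$.

A *learner with $t$ examples* is an efficient algorithm that receives $\mathcal K$ and $t$ independent uniform individuals labelled by $C$. It outputs any set $H$ of individuals. Its *error* is $|H\,\triangle\,C^{\mathcal K}|/N$.

A language is *hard on average* if there is $\varepsilon>0$ with the following property. For every positive integer $a$, some generator for the language, with some size bound $s$, forces every learner with $(sL)^a$ examples to have error greater than $\varepsilon$ w.h.p.

As in distribution-specific PAC learning, the target is chosen after the distribution of examples is fixed. The learner may depend on the generator. Some limit on the examples is necessary, since $O(N\log N)$ of them reveal every label. With unlimited time, $O(sL/\varepsilon)$ suffice [4].

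A *one-way function* is a polynomial-time computable function that every randomized polynomial-time algorithm inverts with only negligible probability on a uniform input.

**Theorem 3.**

1. *Let $\lambda\le1$ and $\varepsilon>0$. There is a learner with $L^{O_\varepsilon(1)}$ examples that, for every $\mathcal{ALER}$ target, w.h.p. returns an $\mathcal{ALER}$ concept of error at most $\varepsilon$.*
2. *Let $\lambda>1$. The following are equivalent: (a) one-way functions exist; (b) $\mathcal{EL}$ is hard on average; (c) $\mathcal{ALER}$ is hard on average.*

Part 2 is proved in Sections 3 and 4, and part 1 in Section 5.

## 3 Evaluating circuits with $\mathcal{EL}$ concepts

Fix $\lambda>1$. Let $\ell$ be the largest power of two with $2^\ell\le N^{1/24000}$, and put
$$m=2^\ell,\qquad M=N^{1/100}.$$
Then $m>N^{1/48000}$ and $m^{60}\le M^{1/4}$. We do not optimize the exponents. *Circuits* have binary AND and OR gates over input literals. Any Boolean circuit can be put in this form at constant-factor cost.

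**Theorem 4.** *There are a constant $\eta>0$ and an efficient algorithm as follows. Given $\mathcal K$ and $d\le m$, it computes a set $X(v)\subseteq\{0,1\}^\ell$ for every individual $v$. Given in addition a circuit $F$ with $\ell$ inputs, at most $N$ gates and depth at most $d$, it then computes an $\mathcal{EL}$ concept $C_F$ of size $O((d+\log L)(|F|+L)L)$ and length $L^{O(d+\log L)}$. W.h.p.:*

1. *for every such $F$, we have $v\in C_F^{\mathcal K}$ iff $F(x)=1$ for some $x\in X(v)$;*
2. *for every $x\in\{0,1\}^\ell$, at least $\eta N/m$ individuals have $X(v)=\{x\}$.*

The construction has $T=\lceil\log_2L\rceil+\log_2\ell+22d=O(m)$ main steps and a final step. If a choice required below is impossible, the algorithm outputs empty sets and the concept $\top$.

### 3.1 Long walks between few individuals

We use three disjoint groups of atoms. For large $N$ they contain fewer than $L^2$ atoms in total.

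- **Pools.** Take $\lceil0.95L\rceil$ rows of $\lfloor L/2\rfloor$ atoms. For $1\le i\le T+1$, choose one atom from each row at random. Their conjunction is $\hat S_i$, and its extension is the *pool* $S_i$.
- **Seeds.** Take $\lfloor L/4\rfloor$ blocks of $L+10$ atoms. The *seed* of a block is the extension of the conjunction of its first $L$ atoms. Its other atoms are named $A_{x,\sigma}$, for $x\in\{0,1\}$ and $\sigma\in\mathbb Z_5$.
- **Thinning atoms.** These are $E_1,\dots,E_L$.

For the analysis only, choose also an independent uniform *test set* of $\lceil M^5\rceil$ individuals.

W.h.p. every pool has $\Theta(M^5)$ elements. Two pool concepts share more than $L/4$ atoms with probability at most $2^L\lfloor L/2\rfloor^{-L/4}=N^{-\omega(1)}$. Otherwise they have a common instance with probability at most $N^{-0.65}$. Each seed has expected size in $(1/2,1]$. By union bounds, w.h.p. the pools, seeds and test set are pairwise disjoint, and their union $S$ has at most $N^{0.1}$ elements. Call these elements *roots*. They are independent of the graph $R$.

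We explore the graph from both ends, as is usual for distances in random graphs [18]. Put $h=\lfloor0.49\log_\lambda N\rfloor$ and $k=2h+1$. Process the roots in turn, with the test set last. For a root $v$, grow an out-tree to level $h$. Level 0 is $\{v\}$, and each further level consists of all previously unused out-neighbours of the preceding level. Then grow an in-tree in the same way.

Let $\mathrm{Out}(v)$ and $\mathrm{In}(v)$ be the two levels numbered $h$. For distinct roots, say that $v$ *links to* $u$ if there is an edge from $\mathrm{Out}(v)$ to $\mathrm{In}(u)$. For a sufficiently large integer constant $z$, define
$$\alpha_v=\frac{|\mathrm{Out}(v)|}{z\lambda^{h-1}},\qquad
\beta_v=\frac{|\mathrm{In}(v)|}{z\lambda^{h-1}},\qquad
\rho=\frac{z^2\lambda^{2h-1}}N=\Theta(M^{-2}).$$
We call $\alpha_v,\beta_v$ the *weights* of $v$. A root is *good* if both lie within $10^{-3}$ of 1. A seed is *usable* if it consists of ten good roots $u_{x,\sigma}$, where $u_{x,\sigma}$ fails $A_{x,\sigma}$ and satisfies the other nine named atoms.

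**Proposition 5.** *W.h.p.:*

1. *no root is used before its turn, and all weights are at most $L^2$;*
2. *every pool and the test set contain $\Omega(M^5)$ good roots, and some seed is usable;*
3. *for distinct roots $v,u$, there is a walk of length $k$ from $v$ to $u$ iff $v$ links to $u$.*

*Proof.* (1) The expected number of paths of length at most $h$ between distinct roots is $O(|S|^2\lambda^h/N)=o(1)$. This gives the first assertion.

The level sizes $Z_i$ of each tree are dominated by a branching process with offspring distribution $\mathrm{Bin}(N,\lambda/N)$. In particular, for $0\le\theta\le1$,
$$\mathbb E e^{\theta Z_{i+1}}\le\mathbb E e^{\lambda\theta(1+\theta)Z_i}.$$
Iterating gives $\mathbb E\exp(\theta_0Z_i/\lambda^i)\le e^{2\theta_0}$ for a sufficiently small constant $\theta_0>0$. Hence $Z_i\le L^2\lambda^{i-1}$ except with probability $N^{-\omega(1)}$. This bounds the weights and shows that at most $N^{0.6}$ vertices are used.

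(2) Condition on a history with at most $N^{0.6}$ used vertices. The next tree has $Z_1=z$ with probability $e^{-\lambda}\lambda^z/z!-o(1)$. Given this, the dominating process has at level $h$ mean $z\lambda^{h-1}$ and variance at most $z\lambda^{2h-2}/(\lambda-1)$.

The actual process loses an expected fraction $O(N^{-0.4})$ per level, outside an event of probability $N^{-\omega(1)}$. The nonnegative difference between the two processes therefore has mean $o(\lambda^h)$ at level $h$. For large $z$, Chebyshev's and Markov's inequalities put the weight within $10^{-3}$ of 1 with probability at least $1/2$.

So each root is good with conditional probability $\Omega(1)$, and Chernoff bounds give the first assertion. The seeds satisfy the conditions on size and atoms independently, each with probability $\Omega(1)$. Their number tends to infinity, so w.h.p. one is usable.

(3) A link gives a walk. For the converse, let $P$ be a simple path between distinct roots. An *ear* of $P$ is a nonempty walk that uses no edge of $P$ and satisfies three conditions:

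- it starts in $V(P)\cup S$;
- its inner vertices are distinct and outside $V(P)\cup S$;
- it ends in $V(P)\cup S$ or at one of its inner vertices.

A path with $i$ edges and an ear with $j$ edges can be chosen in at most $|S|^2(|S|+i+j)^2N^{i+j-2}$ ways. Each choice occurs with probability $(\lambda/N)^{i+j}$. The expected number with $i+j\le3h+1$ is thus $\tilde O(|S|^4\lambda^{3h}/N^2)=o(1)$. Assume that there are none, and that there are no paths of length at most $h$ between distinct roots.

Consider a walk $v=y_0,\dots,y_k=u$. If it is not simple, erase its loops to get a path $P$. Follow the walk from its first edge outside $P$ until it meets $V(P)\cup S$ or repeats a vertex. This gives an ear, with at most $k$ edges in path and ear together. So the walk is a simple path $P$, and none of its inner vertices is a root.

Suppose that $y_i$ is at level $i<h$ of the out-tree of $v$, but $y_{i+1}$ is not at level $i+1$. Then $y_{i+1}$ was used earlier. A tree path $Q$ of length at most $h$ therefore joins it to a root, in one direction or the other. If $Q$ starts at $v$, it has length at most $i$.

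The two parts of $P$ on either side of $y_{i+1}$ have lengths $i+1$ and $k-i-1>h$, so $Q$ is not contained in $P$. Both ends of $Q$ lie in $V(P)\cup S$. Hence $Q$ contains an ear, a contradiction. It follows that $y_h\in\mathrm{Out}(v)$, and symmetrically $y_{h+1}\in\mathrm{In}(u)$. ∎

From now on, condition on an exploration satisfying parts 1 and 2. The sets $\mathrm{Out}(v)\times\mathrm{In}(u)$ are disjoint, and none of their pairs has been examined. Links are therefore independent of each other and of the thinning atoms, with probabilities
$$p_{vu}=\rho\,\alpha_v\beta_u\,(1-\tilde O(\rho)).\tag{1}$$
All probability calculations below concern links. We do not condition on part 3. It is used only to translate links into restrictions $\exists R^k$.

### 3.2 Obtaining disjunction

**Definition 6.** A *population* is a subset $B$ of a pool or seed, in which each member $u$ has a *mode* $\sigma(u)\in\mathbb Z_5$ and a bit string called its *record*. A *description* of $B$ is an $\mathcal{EL}$ concept $\hat B$ with extension $B$.

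A *code* for $f:B\to\{0,1\}$ consists of five $\mathcal{EL}$ concepts $W_{f,\sigma}$ such that, for all $u\in B$,
$$u\in W_{f,\sigma}^{\mathcal K}\iff \sigma(u)\ne\sigma\ \text{ or }\ f(u)=1.$$

Conjoining codes for $f$ and $g$ gives a code for $f\wedge g$. A usable seed is a described population in which $u_{x,\sigma}$ has mode $\sigma$ and record $x$. Every function $f$ of this bit has a code: let $W_{f,\sigma}$ be the conjunction of the $A_{x,\sigma}$ with $f(x)=0$.

An *arrow* is a pair of modes $(\sigma,\sigma')$ with $\sigma'-\sigma\in\{1,2\}$. Two distinct modes form an arrow in exactly one order.

**Definition 7.** A *join* of $B$ is specified by the next unused pool $S_i$, an exponent $0\le j\le L$, and a set $I$ of record positions. A pair $(u,u')\in B^2$ is *admissible* if its modes form an arrow and its records agree on $I$.

The new population $B'$ consists of those $v\in S_i$ that satisfy $E_1,\dots,E_j$ and link to exactly two members of $B$, forming an admissible pair $(u,u')$. These are the first and second *parents* of $v$. The mode of $v$ is $\sigma(u)+\sigma(u')$. Its record is a prescribed function of the parents' records. The join is *free* if $I=\emptyset$.

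**Proposition 8.** *Assume Proposition 5(3), and suppose that no element of $S_i$ links to three members of $B$. Suppose that $B$ has a description, and codes for the constant 0 and for the bits in $I$ and their negations. Then $B'$ has a description. Moreover, codes for $f,g$ on $B$ yield a code on $B'$ for*
$$v\longmapsto f(u)\vee g(u'),$$
*where $(u,u')$ are the parents of $v$.*

*Proof.* For each arrow put
$$J(f,\sigma;g,\sigma')=\exists R^k.(\hat B\sqcap W_{f,\sigma}\sqcap W_{g,\sigma'}).$$
Suppose that $v\in S_i$ links to exactly two members $u,u'$ of $B$, whose modes form an arrow. If that arrow is not $(\sigma,\sigma')$, one of the two has a mode outside $\{\sigma,\sigma'\}$ and witnesses $J$. If it is $(\sigma,\sigma')$, then $u$ is a witness iff $f(u)=1$, and $u'$ is a witness iff $g(u')=1$.

So the component of the new code for a mode $\chi$ can be taken to be the conjunction of $J(f,\sigma;g,\sigma')$ over the arrows with $\sigma+\sigma'=\chi$.

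To describe $B'$, conjoin:

- $\hat S_i\sqcap E_1\sqcap\dots\sqcap E_j$;
- $\exists R^k.(\hat B\sqcap W_{0,\sigma})$ for every mode $\sigma$;
- $J(r,\sigma;\neg r,\sigma')$ and $J(\neg r,\sigma;r,\sigma')$, for every arrow and every record bit $r$ with position in $I$.

The second group requires links to two different modes, hence exactly two links into $B$. The third then requires agreement on $I$. ∎

Taking $g=0$ or $f=0$ transfers a code from either parent. In particular, the code for 0 is always available.

### 3.3 Properties of joins

A population carries two probability distributions,
$$\nu(u)\propto\beta_u,\qquad \nu_2(u)\propto\beta_u^2.$$
We use the same symbols for the induced distributions of modes and records. For a join, let $\Gamma$ be the sum of $\beta_u\beta_{u'}$ over admissible pairs, and put $\pi(u,u')=\beta_u\beta_{u'}/\Gamma$ on these pairs. A join behaves like a sample from $\pi$ whose *scale* $b$ we can choose.

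**Proposition 9.** *Let $|B|\le M^{0.3}$, $\Gamma\ge1$ and $b\in\{m^9,m^{60}\}$. One can compute an exponent $j$ with the following properties, conditionally on all earlier joins.*

1. *Except with probability $\tilde O(M^{-0.1})$, no element of $S_i$ links to three members of $B$, and $|B'|=\tilde O(b)$ and $\sum_{v\in B'}\beta_v\ge b/2$.*
2. *Fix a set $Y$ of admissible pairs. Except with probability $N^{-\omega(1)}$, the members of $B'$ with parents in $Y$ have mass $\pi(Y)\pm b^{-1/3}$ under both distributions on $B'$.*
3. *Suppose that a function of the parents takes each value with $\pi$-probability at most $q$. Then it is injective on $B'$ except with probability $\tilde O(b^2q)$.*

*Proof.* By (1), the expected number of elements of $S_i$ with three links into $B$ is $\tilde O(M^5(M^{0.3}\rho)^3)=\tilde O(M^{-0.1})$.

The outcomes for different $v\in S_i$ are independent. The probability that $v$ enters $B'$ with parents $(u,u')$ is
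$$2^{-j}\rho^2\Gamma\alpha_v^2\,\pi(u,u')\,(1\pm M^{-1}).\tag{2}$$
For $e=0,1,2$, let $\mu_e=2^{-j}\rho^2\Gamma\sum_{v\in S_i}\alpha_v^2\beta_v^e$. By Proposition 5, each of these three sums lies between $\Omega(M^5)$ and $\tilde O(M^5)$. At $j=0$ we therefore have $\Omega(M)\le\mu_1<N$. Choose $j$ with $b\le\mu_1<2b$. Then $\mu_0$ and $\mu_2$ are within polylogarithmic factors of $b$.

The sum of $\beta_v^e$ over new members with parents in $Y$ has mean $\mu_e\pi(Y)(1\pm M^{-1})$. Its terms are independent and lie in $[0,L^4]$. By Bernstein's inequality, it deviates by more than $b^{0.6}$ with probability $N^{-\omega(1)}$. Applying this to $Y$ and to the set of all admissible pairs proves parts 1 and 2.

By (2), the expected number of pairs of new members with equal function values is $O(\mu_0^2q)$. This proves part 3. ∎

We use part 2 for only polynomially many sets per join, each determined before that join. There are $O(m)$ joins and $m\le M^{1/240}$, so the failure probabilities in parts 1 and 2 sum to $o(1)$. Part 1 also maintains the hypothesis $|B|\le M^{0.3}$.

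Free joins have two further properties. First, given their arrow $(\sigma,\sigma')$, the parents are independent under $\pi$, with distributions $\nu(\cdot\mid\sigma)$ and $\nu(\cdot\mid\sigma')$.

Second, they balance the modes. Define the *imbalance* of a distribution to be $\max_\sigma|5\nu(\sigma)-1|$. Write $5\nu(\sigma)=1+y_\sigma$, and suppose that the imbalance is $\iota\le1/100$. Since $\sum_\sigma y_\sigma=0$,
$$\sum_{\substack{\sigma\ne\sigma'\\ \sigma+\sigma'=\chi}}(1+y_\sigma)(1+y_{\sigma'})=4-2y_{3\chi}\pm4\iota^2 .$$
These five numbers are proportional to the probabilities of the new modes under $\pi$. Their sum lies in $[20-5\iota^2,20]$. After sampling, both new distributions therefore have imbalance at most
$$\frac{10\iota+25\iota^2}{20-5\iota^2}+o(1)\le0.6\,\iota+o(1).\tag{3}$$
All populations below have imbalance at most $1/100$. Thus the sum $\zeta$ of $\nu(\sigma)\nu(\sigma')$ over all arrows exceeds $1/3$, and every free join has $\Gamma=\zeta(\sum_u\beta_u)^2\ge1$.

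### 3.4 Keeping the inputs balanced

A record will consist of an *input* $x$ and a possibly empty *tag*. The *discrepancy* of a distribution is
$$\max_{x,\sigma}\bigl|\nu(x\mid\sigma)-2^{-|x|}\bigr|,$$
where $x$ ranges over strings of the current input length. Unless stated otherwise, joins have scale $m^{60}$, so their sampling error is $m^{-20}$.

**Creating the inputs.** Start with a usable seed. Its imbalance is at most $1/100$. So is its bias $\gamma=\max_\sigma|\mathbb E_\nu[(-1)^x\mid\sigma]|$.

Perform $\lceil\log_2L\rceil$ free joins in which the new bit is $x\oplus x'$. This bit and its negation have codes, because each is a conjunction of two clauses with one literal from each parent. By conditional independence, each join replaces $\gamma$ by at most $\gamma^2+O(m^{-20})$. At the end, $\gamma=O(m^{-20})$.

Next perform $\log_2\ell$ free joins that concatenate the parents' inputs. Each at most doubles the discrepancy and adds $O(m^{-20})$. We now have $\ell$-bit inputs with discrepancy $O(\ell m^{-20})$, and codes for all input literals.

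**One round.** We now perform $d$ rounds, each starting with empty tags and consisting of 22 joins.

- $[\mathit{Tag}]$ Perform 20 free joins. In each, keep the first parent's input, and append the second parent's input to the first parent's tag. The last join has scale $m^9$. Call its result $B^*$.
- $[\mathit{Copy}]$ Perform a free join that keeps the first parent's record.
- $[\mathit{Gate}]$ Perform a join that requires equal tags. Keep the first parent's input and discard the tag.

**Proposition 10.** *W.h.p., in every $[\mathit{Gate}]$ join the two parents of each new member have the same input. After each round, the imbalance is at most $1/100$ and the discrepancy is $O(m^{-2})$.*

*Proof.* Suppose that a round starts with imbalance at most $1/100$ and discrepancy at most $1/m$. We show that it preserves the first bound and adds only $O(m^{-3})$ to the discrepancy. Since $d\le m$, induction then applies.

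In a $[\mathit{Tag}]$ join, the distribution under $\pi$ of the new input, given the new mode, is a mixture of the old conditional distributions. So the discrepancy grows only by $O(b^{-1/3})$, and every input has probability $O(1/m)$.

A new tag $\tau x'$ has $\pi$-probability at most $\nu(\tau)\nu(x')/\zeta$. By induction, each tag has probability $O(m^{-i})$ after $i\le19$ joins, and $\pi$-probability $O(m^{-20})$ in the last one. By Proposition 9(3), the tags in $B^*$ are distinct except with probability $\tilde O(m^{-2})$. Over all rounds this probability is $o(1)$.

Let $\nu,\nu_2,\zeta$ now refer to $B^*$. We have $|B^*|\le m^{10}$. By (3), both distributions have imbalance at most $10^{-5}$. Their discrepancies exceed the one at the start of the round by at most $O(m^{-3})$.

After $[\mathit{Copy}]$, the members carrying the tag of $u\in B^*$ are exactly those with first parent $u$. They form two classes $(u,e)$, for $e=1,2$, with modes $2\sigma(u)+e$ and masses
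$$\nu(u)\,\nu(\sigma(u)+e)/\zeta\ \pm\ m^{-20}.$$
The admissible pairs for $[\mathit{Gate}]$ are exactly the pairs with first member in $(u,1)$ and second member in $(u,2)$, for some $u$. Both members have the input of $u$, as required.

The product of the two class masses is
$$\nu(u)^2\varphi(\sigma(u))+O(m^{-20}\nu(u)+m^{-40}),
\qquad \varphi(\sigma)=\frac{\nu(\sigma+1)\nu(\sigma+2)}{\zeta^2}.$$
The error terms sum to $O(m^{-20})$. The main terms sum to $\Omega(m^{-10})$ by Cauchy–Schwarz. Hence $\Gamma=\Omega(m^{110})$ for this join. Moreover, under $\pi$ the common ancestor $u$ has a distribution within total variation $O(m^{-10})$ of the one proportional to $\nu_2(u)\varphi(\sigma(u))$.

Reweighting by a function of the mode does not change the discrepancy. The new mode $4\sigma(u)+3$ only permutes the modes. After sampling, the discrepancy is thus at most that of $\nu_2$ plus $O(m^{-10})$. The imbalance is at most
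$$\left(\frac{1+10^{-5}}{1-10^{-5}}\right)^3-1+o(1)<\frac1{100}.\qquad∎$$

The populations depend on $d$ but not on the circuit. Given $F$, we regard each gate as a function of a member's input. Through round $i$ we carry codes for 0, for the record literals and for the gates of depth less than $i$.

At the $[\mathit{Gate}]$ join the parents have equal inputs, so Proposition 8 gives codes for the OR gates of depth $i$. Conjunction gives codes for the AND gates. For the final population $B$, the concept
$$G_F=\hat B\sqcap W_{F,0}\sqcap\dots\sqcap W_{F,4}$$
therefore holds exactly at the members whose input satisfies $F$.

### 3.5 Reaching a constant fraction of the individuals

For an exponent $j$ chosen below, put
$$C_F=\exists R^k.\bigl(\hat S_{T+1}\sqcap E_1\sqcap\dots\sqcap E_j\sqcap\exists R^k.G_F\bigr).$$
Let $B^+$ consist of the elements of $S_{T+1}$ that satisfy $E_1,\dots,E_j$ and link to some member of $B$. For any individual $y$, let $X(y)$ be the set of inputs of members of $B$ reached by a walk of length $k$ from $y$ into $B^+$, followed by a link. Part 1 of Theorem 4 is now immediate.

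For part 2, let $w=\sum_{u\in B}\beta_u$. Choose $j$ so that
$$1/\rho\le2^{-j}\rho\,w\sum_{v\in S_{T+1}}\alpha_v\beta_v<2/\rho .$$
This is possible, because at $j=0$ the middle term lies between $\Omega(M^3)$ and $N$.

Let $B_x^+$ consist of the elements of $B^+$ with exactly one link into $B$, leading to input $x$. Every input has mass at least $1/(2m)$ in $B$. By (1) and Bernstein's inequality, w.h.p.
$$\sum_{v\in B^+}\beta_v\le\frac3\rho,\qquad
\sum_{v\in B_x^+}\beta_v\ge\frac1{3m\rho}\quad\text{for all }x.$$
So, with probability at least $e^{-4}/(4m)$, a good root $y$ of the test set has exactly one link into $B^+$, and this link enters $B^+_x$. In that case $X(y)=\{x\}$. These events are independent over $y$. Hence, for a constant $\eta>0$, w.h.p. every $x$ has $X(y)=\{x\}$ on at least a $2\eta/m$ fraction of the test set.

The test set was explored last and is independent of the sets $X(y)$. If fewer than $\eta N/m$ individuals had $X(y)=\{x\}$, it would show such a fraction with probability only $N^{-\omega(1)}$. This proves part 2.

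Finally, each join uses $O(|F|+\ell)$ codes, each costing $O(k)$ new subconcepts. Its description costs $O(L^2)$. Each join multiplies the greatest length by at most $L^{O(1)}$. As $T=O(d+\log L)$, the stated bounds follow, and Theorem 4 is proved. ∎

## 4 Learning and one-way functions

The lower bound holds for learners more powerful than those of Definition 2.

**Definition 11.** A *$t$-bit learner* is a pair of efficient algorithms with shared random bits. The first sees $\mathcal K$ and all $N$ labels, and writes a message of at most $t$ bits. The second sees $\mathcal K$ and the message, and outputs $H$.

This includes learners with $t$ random examples and learners that adaptively request $t$ labels. It also includes algorithms that see every label and return an efficiently evaluable hypothesis of $t$ bits.

A *pseudorandom function family* is a randomized polynomial-time algorithm that, on input $1^\kappa$, outputs a circuit with $\kappa$ inputs. No polynomial-time oracle algorithm may distinguish this circuit from a random Boolean function with non-negligible advantage. Such families exist if one-way functions exist [14, 16].

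Call a family *shallow and strong* if its circuits have depth $O(\log\kappa)$, and no algorithm running in time $\kappa^{\log_2\kappa}$ has advantage at least $\kappa^{-\log_2\kappa}$ for infinitely many $\kappa$. The functions of Naor and Reingold [23] are standard candidates.

**Theorem 12.** *Let $\lambda>1$, $c=1/50000$ and $\varepsilon=\eta/8$.*

1. *If one-way functions exist, then for every rational $0<\delta<1$ there is an $\mathcal{EL}$ generator with size bound $\lceil N^\delta\rceil$ against which every $N^c$-bit learner has error greater than $\varepsilon$ w.h.p.*
2. *If a shallow and strong family exists, the same holds with targets of length $N^{o(1)}$.*
3. *Under the assumption of part 2, there is a distribution of targets of length $N^{o(1)}$, independent of $\mathcal K$, against which every $N^c$-bit learner has error greater than $\varepsilon$ with probability at least $N^{-o(1)}$.*

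*Proof.* (1) Take $\kappa=\lceil N^{\delta'}\rceil$, with rational $\delta'>0$ so small that the circuits of the family have size at most $d=\lfloor\min(m,N^{\delta/3})\rfloor$ for large $N$. The generator samples a circuit and fixes all but its first $\ell$ inputs to zero, obtaining $F$. It outputs $C_F$, which has size at most $N^\delta$ for large $N$.

Suppose that some learner has error at most $\varepsilon$ with probability bounded away from zero for infinitely many $N$. We construct a distinguisher with an oracle $F$.

Given $\kappa$, it chooses $N$ uniformly among the polynomially many values that yield $\kappa$. It samples $\mathcal K$ and computes the sets $X(v)$, rejecting if Theorem 4(2) fails. It queries $F$ on all $m$ padded inputs, and labels $v$ positive iff $F(x)=1$ for some $x\in X(v)$. It then runs the learner and accepts iff the error is at most $\varepsilon$.

For a pseudorandom oracle these are w.h.p. the labels of $C_F$. The distinguisher thus accepts with inverse polynomial probability for infinitely many $\kappa$.

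For a random oracle, fix all other random choices. There are at most $2^{N^c+1}$ possible outputs $H$. For each, let $g_H(x)$ be its majority prediction on the individuals with $X(v)=\{x\}$. Every $x$ with $g_H(x)\ne F(x)$ causes at least $\eta N/(2m)$ errors. Acceptance therefore requires $F$ to differ from some $g_H$ on at most $m/4$ inputs. By Hoeffding's inequality, this has probability at most
$$2^{N^c+1}e^{-m/8}=2^{-\Omega(m)}.$$
This contradicts pseudorandomness.

(2) Take $\kappa=2^{\lceil L^{2/3}\rceil}$ and $d=O(L^{2/3})$. Then $C_F$ has length $L^{O(L^{2/3})}=N^{o(1)}$. Every $N$ that yields $\kappa$ is at most $2^{(\log_2\kappa)^{3/2}}$. So the same distinguisher runs in time $\kappa^{o(\log\kappa)}$ and would have advantage $\kappa^{-o(\log\kappa)}$ infinitely often.

(3) The concept $C_F$ depends on $\mathcal K$ only through the choice of seed block and the $T+1$ exponents. In part 2 there are $Q\le(L+1)^{T+2}=N^{o(1)}$ possibilities. Guess one uniformly, independently of everything else. With probability $(1-o(1))/Q$, the guess is the choice made in part 2 and the learner fails. ∎

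*Example 2.* The heuristic of [1] maximizes $pos(H)-neg(H)-size(H)$. Suppose that all $N$ labels are given, with $P$ positive ones, and take $\delta=c/2$ in Theorem 12(1). The target scores at least $P-\lceil N^{c/2}\rceil$. A concept scoring within $N^{c/2}$ of the optimum has size $O(N^{c/2})$ and makes $O(N^{c/2})$ errors. It can be written in fewer than $N^c$ bits. If one-way functions exist, every efficient search therefore fails w.h.p. to find such a concept, whatever its refinement operator.

*Proof of Theorem 3(2).* For (a) ⇒ (b), given the exponent $a$, apply Theorem 12(1) with $\delta=c/(2a)$. Then $(sL)^a\le N^c$ for large $N$. The implication (b) ⇒ (c) holds because $\mathcal{EL}$ is contained in $\mathcal{ALER}$.

For (c) ⇒ (a), take the generator provided for $a=2$. Let $f$ map the random bits used for the knowledge base, the generator and $(sL)^2$ examples to the knowledge base and labelled sample. Polynomially many bits suffice, up to exponentially small sampling error.

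Any preimage under $f$ yields a concept of size at most $s$ that fits the sample in the same knowledge base. There are $2^{O(sL)}$ concepts of this size. The probability that one of them fits but has error greater than $\varepsilon$ is at most
$$2^{O(sL)}e^{-\varepsilon(sL)^2}=o(1).$$
An inverter thus gives a learner, so by hardness every efficient inverter succeeds with probability $o(1)$.

Extend $f$ to all input lengths by using the largest possible $N$ and ignoring surplus bits. The conclusion persists, since a learner can try all the polynomially many lengths belonging to $N$. Thus every efficient inverter fails with probability at least $1/2$ on all large lengths. By Yao's amplification theorem [13, Section 2.3], the existence of such a function implies that of one-way functions. ∎

## 5 Learning with short refinements

The hard targets use long walks in a supercritical graph. If either feature is absent, a simple top-down learner succeeds. Let $K_q(v)$ be the number of walks of length at most $q$ from $v$, including the empty walk.

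**Proposition 13.** *If $v$ fails an $\mathcal{ALER}$ concept $C$ of role depth at most $q$, then it fails some $D\sqsupseteq C$ of length at most $3K_q(v)-1$.*

*Proof.* We use induction on $C$ and the identity $K_q(v)=1+\sum_uK_{q-1}(u)$, where $u$ ranges over the fillers of $v$.

For a literal or $\bot$, take $D=C$. For a conjunction, use a conjunct that fails. For $\forall R.C'$, choose a filler $u$ that fails $C'$ and take $\forall R.D_u$, where $D_u$ is given by induction. For $\exists R.C'$, every filler fails $C'$. Take $\exists R$ applied to the conjunction of all the $D_u$. Its length is at most $3\sum_uK_{q-1}(u)$, or 2 if there are no fillers. ∎

**Proposition 14.** *The conclusion of Theorem 3(1) holds if $\lambda\le1$. It also holds for every $\lambda$ if the targets have role depth bounded by a constant $q$, with the exponent then depending on $q$ too.*

*Proof.* In the first case put $q=\infty$. The out-neighbourhoods of any fixed radius of two individuals converge in distribution to independent Poisson($\lambda$) branching trees. Such a tree has finite levels, and is almost surely finite if $\lambda\le1$. The event $K_q(v)\le K$ depends only on the neighbourhood of radius $K$. By Chebyshev's inequality, there is a constant $K$ such that w.h.p. at most $\varepsilon N/2$ individuals have $K_q(v)>K$.

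Let $\mathcal D$ be the set of concepts of length at most $3K$, so $|\mathcal D|=L^{O(K)}$. Starting from $\top$, conjoin every member of $\mathcal D$ that covers all positive examples. This is Valiant's elimination method [25]. By Proposition 13, the result has at most $\varepsilon N/2$ false positives.

Use $\lceil(2|\mathcal D|/\varepsilon)\ln(|\mathcal D|N)\rceil$ examples. With probability at least $1-1/N$, every member of $\mathcal D$ that excludes more than $\varepsilon N/(2|\mathcal D|)$ positive individuals is discarded. There are then at most $\varepsilon N/2$ false negatives. ∎

This completes the proof of Theorem 3.

## 6 Conclusions

If one-way functions exist, average-case learnability of $\mathcal{EL}$ and $\mathcal{ALER}$ in our model ends exactly at mean degree 1. Excluding disjunction does not help above this threshold, because the random data supply it. The cryptographic assumption cannot be weakened, since it follows from the hardness statement.

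Three questions remain open. The lower bound covers $N^c$ labels for a small constant $c$, and we do not know whether prediction stays hard with $N^{1-o(1)}$ labels. For targets chosen independently of the knowledge base, we obtain failure probability $N^{-o(1)}$ rather than $1-o(1)$. Finally, when targets are measured by length, our proof needs shallow pseudorandom functions, and we do not know whether one-way functions suffice.
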